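\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,leftmargin=*}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gs}{g^\star}

\begin{document}

\title{Greedy Tracing: Optimal Action Pruning by Random Ablation\\ under State-Dependent Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with $M$ tools usually needs only a few of them at each step, and which few depends on the state. We ask how many episodes it takes to learn this dependence from one bounded reward at the end of each $H$-step episode. A retriever maps each state to at most $k$ tools. We assume that some retriever in a known class $\G$ lists every tool that can affect later states or raise the reward, and that the learner may offer any subset of the library during training. The agent, the dynamics and the reward are otherwise arbitrary, so hidden state and interactions among tools are allowed.

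For finite $\G$, we prove that $O(kH\log|\G|/\eps^2)$ episodes suffice to learn a rule that offers $k$ tools per step and whose expected reward is at most $\eps$ below that of the full library. The bound has no other dependence on $M$ or on the state space. It is optimal up to a constant in the worst case over classes, already for additive rewards. A greedy pursuit that accesses $\G$ only through an optimization oracle succeeds with $2k$ tools and polynomially many episodes. For embedding retrievers with a margin $\gamma$, and agents that extra tools never hurt, we give a polynomial-time algorithm that offers $O(k/\gamma)$ tools.

We also show that the training protocol cannot be weakened in two natural ways. Offering at most $m$ tools at a time can require $\Omega((M/m)^k)$ episodes, and non-adaptive data can require $2^{\Omega(k)}$.
\end{abstract}

\section{Introduction}

Language-model agents interleave reasoning with calls to external tools \cite{yao}. When the library is large, a retriever usually decides which few tools the agent may use at each step. Labels saying which tools were needed are rarely available. What is available is whether the task succeeded, possibly many steps later.

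Majumdar \cite{greedy} proposed \emph{state-dependent sparsity} as the reason this problem is tractable: few actions matter in any one state, and the relevant set varies with the state in a structured way. The hope is that greedy selection then needs a number of samples logarithmic in the library size $M$. The results of \cite{greedy} concern a narrower model, with one step, linear rewards and one relevant set shared by all states. Dynamics, partial observability and nonlinear rewards are left open. The logarithmic rate there also assumes that the data already cover every relevant action. Indeed, the linear lower bound in the same paper uses instances with a single relevant action, so sparsity alone does not help a learner that tries one action per round. A companion paper \cite{necessary} allows set-valued actions and dynamics, but keeps a single relevant set and assumes restricted strong convexity of a surrogate loss.

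We determine the minimax sample complexity of pruning under state-dependent sparsity, for a learner that can withhold arbitrary sets of tools from a given agent. Suppose that a known class $\G$ contains a map from each state to a set of at most $k$ tools that includes all the relevant ones. Then, in the worst case over classes of a given size, matching the full library to within $\eps$ over a horizon $H$ takes
\[
\Theta\!\left(\frac{kH\log|\G|}{\eps^2}\right)
\]
episodes. No model of the reward or of the dynamics is assumed or learned. The lower bound uses additive rewards and deterministic transitions. In this minimax sense, hidden state and arbitrary interactions among tools cost only a constant factor.

The closest earlier work comes from traitor tracing. Tardos's fingerprinting code \cite{tardos} draws each symbol with a bias from the arcsine law, and identifies a member of a coalition of $k$ users by a correlation score. Its interactive versions \cite{laarhoven,steinke} identify the whole coalition in $O(k^2\log M)$ rounds, whatever strategy the coalition follows. Relevant tools play the part of a coalition. We take the arcsine law, the score and the removal of suspects from that work, and the special case of one fixed relevant set is essentially its result in another language. Those methods accumulate evidence against each user separately. This fails when the coalition changes with the state, no state is seen twice, and the probes themselves change which states are visited. We instead score whole retrievers, with a normalization that makes the true retriever gain on the others at a rate equal to the current loss.

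Contextual bandit methods also compete with a class of policies. Treating each set of $k$ tools as an arm \cite{exp4} costs a factor $\binom Mk$. Semi-bandit methods \cite{kad,qin}, including those for sparse rewards \cite{erezkoren,erez}, handle one step with additive rewards and feedback for each tool. They play only small sets and keep a polynomial dependence on $M$. Random ablation is used in practice to attribute a single response to its sources through a sparse linear fit \cite{contextcite}.

The results are as follows.
\begin{itemize}
\item An algorithm that keeps the $k$ most plausible tools in each state needs $O(kH\log|\G|/\eps^2)$ episodes for finite $\G$ (Theorem~\ref{thm:main}). This is optimal in the worst case, even if $2k$ tools are allowed (Theorem~\ref{thm:lower}).
\item A smoothed value function has no bad stationary points on the convex hull of $\G$. Greedy pursuit with an optimization oracle therefore succeeds, with $2k$ tools and a larger polynomial sample size (Theorem~\ref{thm:pursuit}).
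\item For embedding retrievers with margin $\gamma$, and agents that extra tools never hurt, a perceptron succeeds in polynomial time with $O(k/\gamma)$ tools (Theorem~\ref{thm:margin}).
\item Large probes and adaptivity are both necessary (Theorem~\ref{thm:necessary}).
\end{itemize}

\subsection{Interpretation in Agentic LLM Systems}

\paragraph{State.} The state is whatever the retriever sees, such as the conversation so far or an embedding of it. It need not be Markov.

\paragraph{Menus.} A menu is the set of tools or documents enabled at one step. A tool can be withheld by answering calls to it with a null result, so a large menu does not require a long prompt.

\paragraph{Agent.} The language model is part of the environment. We neither inspect nor modify it.

\paragraph{Retriever class.} The class $\G$ is a retriever architecture. If its parameters occupy $B$ bits, then $\log|\G|\le B$.

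\section{Problem Formulation}

\subsection{States, Menus and Rewards}

Let $\A=\{1,\dots,M\}$ be the library and let $\Z$ be a standard Borel space of states. At each step $h=1,\dots,H$ of an episode, the learner sees $z_h\in\Z$ and chooses a menu $A_h\subseteq\A$. We write $x_{h,a}=\one\{a\in A_h\}$. After the last step it sees a reward $r\in[0,1]$.

An \emph{environment} specifies the law of $z_1$, the law of $z_{h+1}$ given $(z_1,A_1,\dots,z_h,A_h)$, and the law of $r$ given the whole trajectory. The conditional mean of $r$ is $f(z_1,A_1,\dots,z_H,A_H)$. None of these is known to the learner. Throughout, sets are identified with their indicator vectors, maps are measurable, ties are broken by index, and logarithms are natural.

\subsection{State-Dependent Sparsity}

Fix $1\le k\le M$. A \emph{retriever} is a map $g$ from $\Z$ to subsets of $\A$ of size at most $k$. The learner knows a finite or countable class $\G$ of retrievers.

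\begin{assumption}[State-dependent sparsity]\label{as:sparse}
There is $\gs\in\G$ such that
\begin{enumerate}[label=(\roman*)]
\item the conditional laws of the states depend on each $A_h$ only through $A_h\cap\gs(z_h)$;
\item $f$ does not increase when a tool outside $\gs(z_h)$ is added to $A_h$.
\end{enumerate}
\end{assumption}

Tools in $\gs(z)$ are \emph{relevant} at $z$. Their effects may be positive or negative and may interact in any way. Irrelevant tools may lower the reward.

The assumption holds for any history-dependent agent in any POMDP in which a withheld tool, and every tool outside $\gs(z_h)$, acts as the null action. With bounded and rescaled rewards, it also holds in the model of \cite{greedy} when a withheld action has zero mean reward. There $H=1$ and $\gs$ is the constant set of nonzero rows.

\subsection{Data Collection and Objective}

A \emph{policy} is a map $P:\Z\to[0,1]^M$. At step $h$ it includes each tool $a$ independently with probability $P_a(z_h)$. Its expected reward is $V(P)$. The policy $\one$ offers the full library, and the \emph{pruning loss} of $P$ is
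\[
\Delta(P)=V(\one)-V(P).
\]
The learner runs $T$ training episodes, with menus of any size. It cannot reset or replay an episode. It must then output a policy that uses small menus and has expected pruning loss at most $\eps\in(0,1]$. The output need not belong to $\G$.

If irrelevant tools have no effect on $f$, then $V(\one)=V(\gs)$, so the benchmark is the unknown true retriever. If extra tools never hurt, the benchmark is the best of all policies.

\section{Greedy Action Discovery by Random Ablation}

\subsection{Motivation}

Adding one tool to a small menu may reveal nothing, because the task may need several tools together. Removing one from the full library may reveal nothing either, because of substitutes. Instead, we raise the inclusion probability of all missing tools together, from $0$ to $1$. The value rises by the pruning loss, and only relevant tools can contribute positively to this rise. Their first-order effects, averaged along the path, therefore sum to at least the loss. The same path identity underlies \cite{tardos} and integrated gradients \cite{ig}.

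Now let $q$ be a mixture of retrievers. On every relevant tool, $\gs_a-q_a$ equals $1-q_a$. Dividing the effect of tool $a$ by $1-q_a$ thus turns the pruning loss into an advantage of $\gs$ over $q$. The division inflates the variance. Keeping the $k$ tools with the largest $q_a$ always enabled turns out to be enough to control it.

\subsection{Greedy Tracing}

\noindent\textbf{Algorithm: Greedy Tracing} (finite $\G$, step size $0<\eta\le 1/(2kH)$)
\begin{enumerate}
\item Let $\mu_1$ be uniform on $\G$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{Selection.} Put $q_a(z)=\sum_g\mu_t(g)g_a(z)$. Let $S_t(z)$ be the $k$ tools with the largest $q_a(z)$. For $a\notin S_t(z)$, put
\[
c_a(z)=\frac{q_a(z)}{1-q_a(z)},\qquad
y_{g,a}(z)=\frac{g_a(z)-q_a(z)}{1-q_a(z)},\qquad
\tau_a(z)=\eta^2\max\{1,c_a(z)\}^2 .
\]
For $a\in S_t(z)$, put $y_{g,a}(z)=0$.
\item \emph{Probing.} Draw $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$ and run one episode of the policy $P^p$. Here $P^p_a(z)=1$ for $a\in S_t(z)$. Otherwise $P^p_a(z)$ is the point of $[\tau_a(z),1-\tau_a(z)]$ nearest to $p$.
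\item \emph{Scoring.} If $a\notin S_t(z_h)$ and $\tau_a(z_h)<p<1-\tau_a(z_h)$, put
$s_{h,a}=(x_{h,a}-p)/\sqrt{p(1-p)}$. Otherwise put $s_{h,a}=0$. Let
\[
Y_g=\sum_{h=1}^H\sum_{a\in\A}y_{g,a}(z_h)\,s_{h,a}.
\]
\item \emph{Reweighting.} Set $\mu_{t+1}(g)\propto\mu_t(g)\exp(\eta\, r\,Y_g)$.
\end{enumerate}
\item Output $S_t$ for a uniformly random $t\le T$.
\end{enumerate}
Lemma~\ref{lem:odds} shows that $q_a(z)<1$ and $c_a(z)\le k$ outside $S_t(z)$. Hence $\tau_a(z)\le1/4$ and the algorithm is well defined.

\subsection{Retriever Pursuit}

The second algorithm is closer to matching pursuit. Each round adds to a mixture the retriever whose tools correlate most with the reward. It is a Frank--Wolfe method over policies, as in \cite{cpi}, applied to a different objective. Put
\begin{equation}\label{eq:params}
\beta=8\log\frac{8kH}{\eps},\qquad
\sigma(u)=\frac1{1+e^{-\beta(u-5/8)}},\qquad
\delta=\frac{2\eps}{\beta^2kH},\qquad
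R=\Big\lceil\frac{3\beta^2kH}{\eps^2}\Big\rceil .
\end{equation}
For $q$ in the convex hull of $\G$, write $q^\lambda=q+\lambda(\one-q)$, and define the policy
\[
P[q]_a(z)=\sigma(q_a(z))\,\one\{q_a(z)>1/2\}.
\]
Since $\sum_aq_a(z)\le k$, this policy always offers fewer than $2k$ tools.

\medskip
\noindent\textbf{Algorithm: Retriever Pursuit} (batch size $n$)
\begin{enumerate}
\item Let $q_1$ be any member of $\G$.
\item For $j=1,\dots,R$:
\begin{enumerate}
\item \emph{Probing.} Run $n$ independent episodes. In each, draw $\lambda$ uniformly from $[0,3/4]$ and use the policy $P=\sigma(q_j^\lambda)$, with $\sigma$ applied coordinatewise.
\item \emph{Selection.} Let $\hat g_j\in\G$ maximize the average $\widehat C(g)$, over these episodes, of
\[
r\sum_{h=1}^H\sum_{a\in g(z_h)}\big(x_{h,a}-P_a(z_h)\big).
\]
\item \emph{Update.} Set $q_{j+1}=(1-\delta)q_j+\delta\hat g_j$.
\end{enumerate}
\item Output $P[q_j]$ for a uniformly random $j\le R$.
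\end{enumerate}

\subsection{Computational Considerations}

Greedy Tracing maintains a weight for each retriever. When $\G$ consists of all constant $k$-sets, the weights have product form. The marginals $q_a$ can then be computed from elementary symmetric polynomials in $O(Mk)$ arithmetic operations.

Retriever Pursuit searches $\G$ only in its selection step. That step is a cost-sensitive supervised learning problem, and we count it as one oracle call. It can be computationally hard for particular classes.

\section{Theoretical Guarantees}

\subsection{Auxiliary bounds}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:sparse}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Fix a policy $P$, a step $h$ and a tool $a$. Let $w\ge0$ be a bounded function on $\Z$ that vanishes wherever $a\in\gs(z)$. Then
$\E_P[\,r\,w(z_h)(x_{h,a}-P_a(z_h))\,]\le0$.
\item Suppose that, for every $z$, we have $P_a(z)\le P'_a(z)$ for $a\notin\gs(z)$ and $\sum_{a\in\gs(z)}|P_a(z)-P'_a(z)|\le\rho$. Then $V(P)\ge V(P')-H\rho$.
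\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on all states and on all menu bits except $x_{h,a}$, and suppose $a\notin\gs(z_h)$. Neither the state laws nor the policy use this bit, so it is still Bernoulli with mean $P_a(z_h)$. The conditional expectation is $w(z_h)P_a(z_h)(1-P_a(z_h))$ times the change in $f$ caused by adding $a$ to $A_h$. That change is at most zero.

(b) Run the two policies with the same uniform variables for the menu bits and the same randomness for the states. By (i), the runs are in the same state as long as they have agreed on all relevant tools. The probability of a first disagreement is at most $\rho$ per step. If none occurs, the menus of $P'$ are those of $P$ with irrelevant tools added, and (ii) applies.
\end{proof}

We also use the score-function formula \cite{williams}. For a fixed sequence of menus, let $\nu_{A_1,\dots,A_H}$ be the law of the states. Then
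\[
V(P)=\sum_{A_1,\dots,A_H}\int f\,\prod_{h,a}P_a(z_h)^{x_{h,a}}(1-P_a(z_h))^{1-x_{h,a}}\,d\nu_{A_1,\dots,A_H}.
\]
Let $P^u$ be a family of policies that is uniformly Lipschitz in $u$, and whose non-constant coordinates are uniformly bounded away from $0$ and $1$. Differentiating the finite product and applying Fubini's theorem gives
\begin{equation}\label{eq:score}
V(P^{u_1})-V(P^{u_0})=\int_{u_0}^{u_1}\E_{P^u}\Big[r\sum_{h,a}\partial_uP^u_a(z_h)\,
\frac{x_{h,a}-P^u_a(z_h)}{P^u_a(z_h)(1-P^u_a(z_h))}\Big]du,
\end{equation}
where constant coordinates are omitted from the sum.

The next lemma is the reason for the greedy selection rule.

\begin{lemma}\label{lem:odds}
Let $q\in[0,1]^M$ satisfy $\sum_aq_a\le k$. Let $S$ index its $K\ge k$ largest entries. Then $q_a\le k/(K+1)$ for every $a\notin S$, and
\[
\sum_{a\notin S}\frac{q_a}{1-q_a}\le k .
\]
\end{lemma}

\begin{proof}
We may assume $S\ne\A$. Let $u=\max_{a\notin S}q_a$. Then $u\le\sum_{a\notin S}q_a\le k-Ku\le k(1-u)$. This gives the first claim, and it bounds the sum by $k(1-u)/(1-u)$.
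\end{proof}

\subsection{Theorem 1: Optimal sample complexity}

\begin{theorem}[Greedy Tracing]\label{thm:main}
Let $2\le N=|\G|<\infty$ and $T\ge kH\log N$. Run Greedy Tracing with $\eta=\frac12\sqrt{\log N/(kHT)}$. The environment of episode $t$ may depend arbitrarily on earlier episodes, provided that Assumption~\ref{as:sparse} always holds with the same fixed $\gs$. Let $\Delta_t$ be the pruning loss in that environment. Then
\[
\E\sum_{t=1}^T\Delta_t(S_t)\le12\sqrt{kHT\log N}.
\]
In particular, in a fixed environment with $T\ge144\,kH\log N/\eps^2$, the output offers $k$ tools per step and has expected pruning loss at most $\eps$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

The condition on $T$ gives $\eta kH\le1/2$. In Steps 1--4 we fix $t$, condition on the earlier episodes and on the environment of episode $t$, and drop the subscript $t$.

\paragraph{Step 1: The coefficients.}
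For $a\notin S(z)$, the coefficient $y_{g,a}(z)$ equals $1$ if $a\in g(z)$ and $-c_a(z)$ otherwise. Under $g\sim\mu$ it has mean zero and variance $c_a(z)$. By Lemma~\ref{lem:odds}, for every $z$,
\begin{equation}\label{eq:y}
\sum_g\mu(g)y_g(z)=0,\qquad
\sum_g\mu(g)\|y_g(z)\|_2^2\le k,\qquad
\max_g\|y_g(z)\|_2^2\le k+\sum_{a\notin S(z)}c_a(z)^2\le2k^2 .
\end{equation}

\paragraph{Step 2: The ends of the path.}
For every $z$,
\[
\sum_{a\in\gs(z)\setminus S(z)}\tau_a(z)\le\eta^2\Big(k+\sum_{a\notin S(z)}c_a(z)^2\Big)\le2\eta^2k^2 .
\]
Since $S\le P^0$ and $P^1\le\one$, Lemma~\ref{lem:basic}(b) gives $V(S)\ge V(P^0)-2\eta^2k^2H$ and $V(P^1)\ge V(\one)-2\eta^2k^2H$. Using $\eta k\le1/2$, we obtain
\begin{equation}\label{eq:ends}
V(P^1)-V(P^0)\ge\Delta(S)-2\eta kH .
\end{equation}

\paragraph{Step 3: The true retriever gains the pruning loss.}
For almost every $p$, the derivative $\partial_pP^p_a(z)$ is $1$ on the coordinates that are scored and $0$ on the others. By \eqref{eq:score} and the choice of the density of $p$,
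\[
V(P^1)-V(P^0)=\int_0^1\E_{P^p}\Big[r\sum_{h,a}s_{h,a}\Big]\frac{dp}{\sqrt{p(1-p)}}
=\pi\,\E\Big[r\sum_{h,a}s_{h,a}\Big].
\]
By Step 1,
\[
Y_{\gs}=\sum_{h,a}s_{h,a}-\sum_h\ \sum_{a\notin S(z_h)\cup\gs(z_h)}(1+c_a(z_h))\,s_{h,a}.
\]
For each fixed $p$, Lemma~\ref{lem:basic}(a) shows that $r$ times the subtracted sum has nonpositive mean. Together with \eqref{eq:ends}, this gives
\begin{equation}\label{eq:gain}
\pi\,\E[rY_{\gs}]\ge\Delta(S)-2\eta kH .
\end{equation}

\paragraph{Step 4: The normalizing constant.}
Let $\varphi(u)=e^u-1-u$. This function is convex with minimum value $0$ at $0$, so $\varphi(ru)\le\varphi(u)$. Since $\sum_g\mu(g)Y_g=0$,
\begin{equation}\label{eq:Z}
Z:=\sum_g\mu(g)e^{\eta rY_g}\le1+\sum_g\mu(g)\varphi(\eta Y_g).
\end{equation}
The reward no longer appears on the right.

Condition on $p$ and on the trajectory up to $z_h$. The scores $s_{h,a}$ are then independent, with mean zero and variance at most one. A scored coordinate has $|s_{h,a}|\le\tau_a(z_h)^{-1/2}$, so $|\eta y_{g,a}(z_h)s_{h,a}|\le1$. The inequality $e^u\le1+u+(e-2)u^2$ for $|u|\le1$ bounds the conditional mean of $\exp(\eta\sum_ay_{g,a}(z_h)s_{h,a})$ by
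\[
\exp\big((e-2)\eta^2\|y_g(z_h)\|_2^2\big)\le1+\eta^2\|y_g(z_h)\|_2^2 .
\]
Here we used $\eta^2\|y_g\|_2^2\le1/2$ and $e^{(e-2)u}\le1+u$ on $[0,1/2]$.

Let $Y_{g,h}$ be the contribution of the first $h$ steps to $Y_g$. It has mean zero, so
$m_h(g):=\E\varphi(\eta Y_{g,h})=\E e^{\eta Y_{g,h}}-1$.
Since $e^u\ge2u$, we have $e^u\le2(1+\varphi(u))$. Hence
\begin{align*}
m_h(g)&\le m_{h-1}(g)+\eta^2\,\E\big[e^{\eta Y_{g,h-1}}\|y_g(z_h)\|_2^2\big]\\
&\le(1+4\eta^2k^2)\,m_{h-1}(g)+2\eta^2\,\E\|y_g(z_h)\|_2^2 .
\end{align*}
Let $\bar m_h=\sum_g\mu(g)m_h(g)$. By \eqref{eq:y} and $4\eta^2k^2\le H^{-2}$, we have $\bar m_h\le(1+H^{-2})\bar m_{h-1}+2\eta^2k$, with $\bar m_0=0$. As $(H-1)/H^2\le1/4$, this and \eqref{eq:Z} give
\begin{equation}\label{eq:var}
\E\log Z\le\bar m_H\le2e^{1/4}\eta^2kH\le3\eta^2kH .
\end{equation}

\paragraph{Step 5: Summing over episodes.}
The update rule gives
\[
0\ge\log\mu_{T+1}(\gs)=-\log N+\sum_{t=1}^T\big(\eta\,r_tY^{(t)}_{\gs}-\log Z_t\big).
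\]
Take expectations and apply \eqref{eq:gain} and \eqref{eq:var}:
\[
\E\sum_{t=1}^T\Delta_t(S_t)\le\frac{\pi\log N}{\eta}+(3\pi+2)\eta kHT
=\Big(\frac{7\pi}2+1\Big)\sqrt{kHT\log N}.
\]
Finally, $7\pi/2+1<12$. \hfill$\square$

\paragraph{Remark.}
Suppose that one set of $k$ tools is relevant in all states. The learner can hold its menu fixed for a whole episode, which reduces the problem to $H=1$ and $N=\binom Mk$. Then $O(k^2\log(eM/k)/\eps^2)$ episodes suffice, whatever the horizon and the dimension of the state.

\subsection{Theorem 2: Greedy pursuit with an optimization oracle}

The value $V$ can have poor local maxima among small menus. As in non-oblivious local search \cite{filmus}, we ascend an auxiliary objective instead. With the parameters in \eqref{eq:params}, define
\[
U(y)=V(\sigma(y)),\qquad J(q)=\int_0^{3/4}U(q^\lambda)\,\frac{d\lambda}{1-\lambda}\ \in[0,\log4].
\]
Write $DJ(q)[v]$ for the derivative of $J$ at $q$ in the direction $v$. Let $\Gamma(m)$ be the largest number of distinct restrictions of $\G$ to $m$ states.

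\begin{theorem}[Retriever Pursuit]\label{thm:pursuit}
Fix an environment satisfying Assumption~\ref{as:sparse}.
\begin{enumerate}[label=(\alph*)]
\item Every $q$ in the convex hull of $\G$ satisfies
$DJ(q)[\gs-q]\ge\Delta(P[q])-\eps/4$.
In particular, if no direction $g-q$ with $g\in\G$ has positive derivative, then $\Delta(P[q])\le\eps/4$.
\item Suppose $n\ge72\,\beta^2k^2H^2\log\Gamma(nH)/\eps^2$. After $R$ oracle calls and $nR$ episodes, Retriever Pursuit outputs a policy that offers fewer than $2k$ tools per step and has expected pruning loss at most $\eps$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:pursuit}}

\paragraph{Step 1: Derivatives.}
Let $y,v:\Z\to\R^M$ be bounded and let $P=\sigma(y)$. Put
\[
X=\sum_{h,a}v_a(z_h)(x_{h,a}-P_a(z_h)),\qquad
Q=\sum_{h,a}v_a(z_h)^2P_a(z_h)(1-P_a(z_h)).
\]
Since $\sigma'=\beta\sigma(1-\sigma)$, differentiating the product formula for $V$ once and twice gives
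\begin{equation}\label{eq:DU}
DU(y)[v]=\beta\,\E_P[rX],\qquad D^2U(y)[v,v]=\beta^2\,\E_P[r(X^2-Q)]\ge-\beta^2\,\E_PQ .
\end{equation}
Since $(q+sv)^\lambda=q^\lambda+(1-\lambda)sv$,
\begin{equation}\label{eq:DJ}
DJ(q)[v]=\int_0^{3/4}DU(q^\lambda)[v]\,d\lambda,\qquad
D^2J(q)[v,v]=\int_0^{3/4}(1-\lambda)\,D^2U(q^\lambda)[v,v]\,d\lambda .
\end{equation}

\paragraph{Step 2: Proof of (a).}
Write $\gs-q=(\one-q)-(\one-\gs)$. Lemma~\ref{lem:basic}(a) gives $DU(q^\lambda)[\one-\gs]\le0$. Also $DU(q^\lambda)[\one-q]=\frac{d}{d\lambda}U(q^\lambda)$. Hence
\[
DJ(q)[\gs-q]\ge U(q^{3/4})-U(q).
\]
We have $\sigma(1/2)=1-\sigma(3/4)\le\eps/(8kH)$, and every coordinate of $q^{3/4}$ is at least $3/4$. Lemma~\ref{lem:basic}(b) now gives $U(q^{3/4})\ge V(\one)-\eps/8$ and $V(P[q])\ge U(q)-\eps/8$.

\paragraph{Step 3: Selection error.}
We use the standard consequence of symmetrization and Massart's lemma \cite[Chapter~3]{mohri}. Consider a countable class of functions bounded by $B$ in absolute value, with at most $\Gamma$ distinct value vectors on any $n$ points. For $n$ independent, identically distributed samples, the expected supremum of the empirical mean minus the true mean is at most $2B\sqrt{2\log\Gamma/n}$.

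Condition on $q_j$. By \eqref{eq:DU} and \eqref{eq:DJ}, $\frac{3\beta}4\E\widehat C(g)=DJ(q_j)[g]$ for each fixed $g$. Apply the bound with $B=kH$ and $\Gamma=\Gamma(nH)$, and use $\widehat C(\hat g_j)\ge\widehat C(\gs)$:
\[
\E\,DJ(q_j)[\hat g_j]\ge DJ(q_j)[\gs]-\frac32\beta kH\sqrt{\frac{2\log\Gamma(nH)}n}\ge DJ(q_j)[\gs]-\frac\eps4 .
\]

\paragraph{Step 4: Progress.}
For $v=\hat g_j-q_j$ we have $\|v(z)\|_2^2\le\|v(z)\|_1\le2k$, so $Q\le kH/2$. Thus $D^2J[v,v]\ge-\beta^2kH/4$ along the segment from $q_j$ to $q_{j+1}$. Taylor's theorem and the choice of $\delta$ give
\[
J(q_{j+1})-J(q_j)\ge\delta\,DJ(q_j)[\hat g_j-q_j]-\delta\eps/4 .
\]
By Steps 2 and 3, the right side has mean at least $\delta(\E\Delta(P[q_j])-3\eps/4)$. Summing over $j$,
\[
\frac1R\sum_{j=1}^R\E\Delta(P[q_j])\le\frac{3\eps}4+\frac{\log4}{\delta R}\le\eps .
\]
\hfill$\square$

\paragraph{Remark.}
Consider the retrievers that return the $k$ largest coordinates of $Wz$, where $z\in\R^d$ and $W$ is a rational $M\times d$ matrix with at most $k_0$ nonzero rows. Fix those rows and $m$ states. The output is determined by the signs of $m\binom{k_0+1}2$ linear forms in $k_0d$ variables. Any $s$ linear forms in $D$ variables have at most $(2s+1)^D$ sign vectors, so
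\[
\log\Gamma(m)\le k_0\log M+k_0d\log\big(m(k_0+1)^2\big).
\]
For this class, greedy pursuit therefore has sample complexity polynomial in $k_0,k,d,H,1/\eps$ and polylogarithmic in $M$. This is the kind of scaling sought in \cite{greedy}, with linearity required only of the retriever.

\subsection{Theorem 3: Polynomial time for embedding retrievers}

Let $\psi(z,a)\in\R^D$ be known features of norm at most one.

\begin{assumption}[Margin and monotonicity]\label{as:margin}
There are a unit vector $\theta^\star$ and $\gamma\in(0,1]$ such that $\langle\theta^\star,\psi(z,a)-\psi(z,a')\rangle\ge\gamma$ whenever $a\in\gs(z)$ and $a'\notin\gs(z)$. Moreover, $V(P)\le V(P')$ whenever $P\le P'$.
\end{assumption}

Put $K=\lceil6k/\gamma\rceil$ and suppose $K\le M$, since otherwise no pruning is needed. Let $S_\theta(z)$ be the $K$ tools with the largest scores $\langle\theta,\psi(z,a)\rangle$. Define
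\[
\xi_a(z)=\psi(z,a)-\frac1K\sum_{a'\in S_\theta(z)}\psi(z,a'),\qquad
B_{u,\kappa}(z)=S_\theta(z)\cup\{a:\langle u,\xi_a(z)\rangle\ge\kappa\}.
\]
Let $L=\sqrt{8\log(4kH/\eps)}$, $\alpha=\eps/(8L^2D)$ and $\theta_1=0$. In episode $t$, take $\theta=\theta_t$, draw independent $u\sim\mathcal N(0,I_D)$ and $\kappa\sim\mathrm{Unif}[-L,L]$, run $B_{u,\kappa}$, and set
\[
\theta_{t+1}=\theta_t+2\alpha L\,r\,u .
\]
This is a perceptron driven by a one-point gradient estimate in the style of \cite{fkm}.

\begin{theorem}[Embedding retrievers]\label{thm:margin}
Fix an environment satisfying Assumptions~\ref{as:sparse} and~\ref{as:margin}. If
\[
T\ge\frac{512\,D\log(4kH/\eps)}{\gamma^2\eps^2},
\]
then $\frac1T\sum_{t\le T}\E\Delta(S_{\theta_t})\le\eps$. Each policy $S_{\theta_t}$ offers $\lceil6k/\gamma\rceil$ tools. Each episode takes a number of arithmetic operations polynomial in $M$, $D$ and $H$.
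\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:margin}}

\paragraph{Step 1: One direction raises every missing relevant tool.}
Fix $\theta$, put $w=(2/\gamma)\theta^\star-\theta$, and let $a\in\gs(z)\setminus S_\theta(z)$. At most $k$ members of $S_\theta(z)$ are relevant, so
$\langle\theta^\star,\xi_a(z)\rangle\ge(1-k/K)\gamma-2k/K\ge\gamma/2$.
Also $\langle\theta,\xi_a(z)\rangle\le0$. Hence $\langle w,\xi_a(z)\rangle\ge1$.

If deterministic policies satisfy $B\cap\gs\subseteq B'$ in every state, then $V(B)\le V(B\cap\gs)\le V(B')$, by Lemma~\ref{lem:basic}(b) and monotonicity. Therefore
\begin{equation}\label{eq:shift}
V(B_{u+sw,\kappa})\ge V(B_{u,\kappa-s})\qquad\text{for all }s\ge0 .
\end{equation}

\paragraph{Step 2: The ends of the path.}
The function $F(\kappa)=\E_uV(B_{u,\kappa})$ is nonincreasing. For $\kappa>0$, couple $B_{u,\kappa}$ with $S_\theta$ as in Lemma~\ref{lem:basic}(b). The run of $S_\theta$ is independent of $u$ and meets at most $kH$ relevant tools. Each has $\|\xi_a\|_2\le2$, so it crosses the threshold with probability at most $e^{-\kappa^2/8}$. Coupling $B_{u,-\kappa}$ with $\one$ in the same way, we get
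\[
F(\kappa)\le V(S_\theta)+kHe^{-\kappa^2/8},\qquad F(-\kappa)\ge V(\one)-kHe^{-\kappa^2/8}.
\]

\paragraph{Step 3: The mean update.}
Let $\Phi(v)=\int_{-L}^L\E_uV(B_{u+v,\kappa})\,d\kappa$. Differentiating the Gaussian density gives $\nabla\Phi(0)=\E[2Lru]$. By \eqref{eq:shift}, for $0<s<L$,
\[
\Phi(sw)-\Phi(0)\ge\int_{-L-s}^{-L}F-\int_{L-s}^LF\ge s\big(F(-L)-F(L-s)\big).
\]
Apply Step 2, divide by $s$ and let $s\to0$. Since $kHe^{-L^2/8}=\eps/4$, we obtain
$\langle\E[2Lru],w\rangle\ge\Delta(S_\theta)-\eps/2$.

\paragraph{Step 4: Summing over episodes.}
Let $w_t=(2/\gamma)\theta^\star-\theta_t$. By Step 3,
\[
\E\|w_{t+1}\|_2^2\le\E\|w_t\|_2^2-2\alpha\big(\E\Delta(S_{\theta_t})-\eps/2\big)+4\alpha^2L^2D .
\]
Since $\|w_1\|_2=2/\gamma$, the average expected loss is at most $\eps/2+2/(\alpha\gamma^2T)+2\alpha L^2D\le\eps$. \hfill$\square$

\section{Necessity Results and Lower Bounds}

In this section the learner may output any randomized, history-dependent rule that offers at most $2k$ tools per step.

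\subsection{A minimax lower bound}

\begin{theorem}[The rate of Theorem~\ref{thm:main} is optimal]\label{thm:lower}
Let $k,H,b\ge1$ and $\ell\ge256$ be integers, let $M=k\ell$, and let $\eps\le1/16$. There is a class $\G$ of size $N=\ell^{bHk}$ with the following property. Every learner that uses
\[
T\le\frac{kH\log N}{1400\,\eps^2}
\]
episodes has expected pruning loss at least $2\eps$ in some fixed environment satisfying Assumption~\ref{as:sparse}. That environment has deterministic transitions and an additive mean reward.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: The instances.}
Identify $\A$ with $[k]\times[\ell]$, and call $\{j\}\times[\ell]$ slot $j$. Each episode draws a task $i$ uniformly from $[b]$ and visits the states $z_h=(i,h)$. For $\omega\in[\ell]^{b\times H\times k}$, let $g_\omega(i,h)=\{(j,\omega_{ihj}):j\le k\}$. These maps form $\G$. In environment $\omega$ the reward is Bernoulli with mean $\frac12+4\eps X$, where
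\begin{equation}\label{eq:X}
X=\frac1{kH}\sum_{h=1}^H|A_h\cap g_\omega(i,h)| .
\end{equation}
Draw $\omega$ uniformly. The full library has $X=1$, so it suffices to show that the output has $\E X\le1/2$.

\paragraph{Step 2: Information about one coordinate.}
Fix $(i,h,j)$ and all other coordinates of $\omega$. Let $\PP_v$ be the law of the training data and the output when $\omega_{ihj}=v$. Let $\PP_0$ be the same law when the contribution of $(i,h,j)$ is deleted from \eqref{eq:X}. The mean rewards lie in $[1/2,3/4]$. They differ by at most $4\eps/(kH)$, and only on task $i$. The divergence between Bernoulli laws satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule,
\[
\mathrm{KL}(\PP_v\,\|\,\PP_0)\le\frac Tb\cdot\frac{16}3\Big(\frac{4\eps}{kH}\Big)^2\le\frac{\log\ell}{16}.
\]

\paragraph{Step 3: Fano's method.}
Run the output once on task $i$. Call a slot \emph{crowded} if $A_h$ contains more than $\sqrt\ell$ of its tools. Let $E_v$ be the event that $(j,v)\in A_h$ and slot $j$ is not crowded. Put $p=\frac1\ell\sum_v\PP_v(E_v)$ and $p_0=\frac1\ell\sum_v\PP_0(E_v)\le\ell^{-1/2}$. Data processing and convexity give
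\[
\frac p2\log\ell-\log2\le\mathrm{kl}(p,p_0)\le\frac{\log\ell}{16}.
\]
Since $\ell\ge256$, it follows that $p\le3/8$. A menu of at most $2k$ tools has at most $k/8$ crowded slots. Averaging over the other coordinates of $\omega$ and over $(i,h,j)$ gives $\E X\le3/8+1/8=1/2$. \hfill$\square$

\paragraph{Remark.}
Encode the states as basis vectors in dimension $bH$. The mean reward is then $\frac12+\sum_h\sum_{a\in A_h}\langle W_a,z_h\rangle$ for a matrix $W$. Taking $b=H=1$ shows that $k^2\log(M/k)/\eps^2$ is the right order for a single relevant set.

\subsection{Large probes and adaptivity are necessary}

\begin{theorem}[Restricted protocols]\label{thm:necessary}
Let $H=1$ and $M\ge8k^2$. Suppose that there is one state and that $\G$ consists of all $k$-subsets of $\A$. In each of the following cases, the learner has expected pruning loss at least $1/2$ in some noiseless environment satisfying Assumption~\ref{as:sparse}.
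\begin{enumerate}[label=(\alph*)]
\item Every training menu has at most $m$ tools, and $T\le\frac14(M/m)^k$.
\item The training menus are chosen without looking at rewards, $k$ is even, and $T\le\frac14\binom k{k/2}$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:necessary}}

In both constructions the full library has reward one.

\paragraph{Step 1: Small menus.}
Let $\gs$ be a uniformly random $k$-set and let $r=\one\{\gs\subseteq A\}$. Consider a comparison run in which every reward is zero. Its menus and its output are independent of $\gs$. The probability that one of them contains $\gs$ is at most $T(m/M)^k+(2k/M)^k\le1/2$. Outside this event the true run coincides with the comparison run, and its output earns zero.

\paragraph{Step 2: Non-adaptive menus.}
Split a uniformly random $k$-set $\gs$ uniformly into halves $I$ and $I'$. Let
\[
r=\one\{I\subseteq A\text{ and }I'\cap A\ne\emptyset\}.
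\]
Consider a comparison run with rewards $\one\{I\subseteq A\}$. The two rewards differ only if $A\cap\gs=I$. For a fixed menu this has probability at most $1/\binom k{k/2}$, so the runs coincide with probability at least $3/4$. Given $I$, the output of the comparison run is independent of $I'$. It therefore meets $I'$ with probability at most $k^2/(M-k/2)\le1/4$. Hence the true output earns zero with probability at least $1/2$. \hfill$\square$

\section{Implications for Agentic LLM Systems and Broader Discussion}

\subsection{What the theory explains}

Theorem~\ref{thm:main} shows that, under Assumption~\ref{as:sparse}, outcome rewards can replace relevance labels at a cost linear in the number $kH$ of relevant tools along a trajectory. No exploration condition on the dynamics is needed. The agent with the full library already achieves the benchmark, and the probes follow a path from the current retriever to that agent.

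Theorem~\ref{thm:necessary} identifies what such a result requires. A system that only ever tries short candidate lists can miss a useful combination of tools for a very long time. A log collected in advance can also fail, even if its menus are large and well designed.

\subsection{Robustness and model mismatch}

The optimal rate persists under approximate sparsity of the reward, with an error amplified by $\sqrt{kH}$. The amplification is unavoidable up to a logarithmic factor.

\begin{proposition}\label{prop:robust}
Let $M\ge2k$. Consider fixed environments in which part (i) of Assumption~\ref{as:sparse} holds, and $f$ is uniformly within $\zeta$ of a $[0,1]$-valued function $f^\circ$ satisfying part (ii).
\begin{enumerate}[label=(\alph*)]
\item Run Greedy Tracing as in Theorem~\ref{thm:main}, but select $2k$ tools instead of $k$. Its expected pruning loss is at most $12\sqrt{kH\log N/T}+7\zeta\sqrt{kH}$.
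\item For the class in Theorem~\ref{thm:lower} with $b=1$, every learner that uses $T$ episodes and outputs at most $2k$ tools per step has expected pruning loss at least
$\frac12\min\{1,\zeta\sqrt{2kH/\log(8T+8)}\}$ in one of these environments.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Lemma~\ref{lem:odds} still gives \eqref{eq:y}, and it now also gives $c_a\le1$. Hence $\|y_{\gs}(z)\|_2^2\le2k$ and $\E Y_{\gs}^2\le2kH$. Steps 2 and 3 of the proof of Theorem~\ref{thm:main} apply to $f^\circ$. Passing from $f^\circ$ to $f$ changes the left side of \eqref{eq:gain} by at most $\pi\zeta\sqrt{2kH}$, and its right side by at most $2\zeta$. The sum is at most $7\zeta\sqrt{kH}$. Step 4 uses only $r\in[0,1]$, and Step 5 concludes as before.

(b) We hide the relevant tools inside a concentration band, as in \cite{svitkina}. Take $X$ from \eqref{eq:X} with $\omega$ uniform, and put
\[
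\bar X=\frac1{HM}\sum_h|A_h|,\qquad u=\sqrt{\frac{\log(8T+8)}{2kH}},\qquad\lambda=\min\{1,\zeta/u\}.
\]
Let $r=\lambda\bar X$ if $|X-\bar X|\le u$, and $r=\lambda X$ otherwise. This is within $\zeta$ of $f^\circ=\lambda X$. For fixed menus, $X$ is an average of $kH$ independent bits and has mean $\bar X$. By Hoeffding's inequality, $\PP(|X-\bar X|>u)\le1/(4T+4)$.

A comparison run with rewards $\lambda\bar X$ is independent of $\omega$. With probability at least $3/4$, the true run coincides with it on all training episodes and on one test episode of the output. In the test episode $\bar X\le2k/M\le1/4$. The expected reward of the output is thus at most $\lambda/2$, while the full library earns $\lambda$.
\end{proof}

\subsection{Limitations}

The guarantees concern the pruned policy. Training episodes use large menus and may earn less than the full library. The benchmark is the given agent with all its tools: when irrelevant tools are harmful, we do not claim to find the best possible menu. The retriever class must contain a correct retriever, and Proposition~\ref{prop:robust} relaxes sparsity for the reward only.

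\section{Conclusion}

Under state-dependent sparsity, with a known retriever class and adaptive ablation of arbitrary sets of tools, the worst-case sample complexity of pruning is $\Theta(kH\log|\G|/\eps^2)$. The upper bound holds for arbitrary agents, partially observed dynamics and nonlinear outcome rewards. It rests on two facts. Along a path to the full library, only relevant tools can raise the value. Once the $k$ most plausible tools are enabled, the odds of the remaining tools sum to at most $k$.

The first fact also makes greedy pursuit succeed with an optimization oracle, though at a higher sample cost. Whether an oracle-efficient algorithm can attain the optimal rate in the sequential model remains open.

\end{document}
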